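# Minimax Regret of Cooperative Multi-Agent Constrained Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ networked agents that play a common action and must keep its expected cost, averaged over the network, below a threshold $\tau$ in every round. Let $\Delta=\tau-c_0$ be the cost gap of a known feasible action and $\gamma=1-|\lambda_2|$ the spectral gap. Afsharrad, Oftadeh, Moradipari and Lall bounded the regret by $\tilde O\big(\frac d\Delta\sqrt{T/(N\gamma)}\big)$. We show that, for $N\ge1/\gamma$ and $T$ above an explicit threshold, the minimax regret is
$$\tilde\Theta\Big(\frac d\Delta\sqrt{\frac TN}+\frac d\Delta+d\min\big\{\gamma^{-1/2},\,(\gamma\Delta^2)^{-1/3}\big\}\Big).$$
The price of the network is additive, and it changes form at $\gamma=\Delta^4$. Below this point, the agents do better by encoding their data in the probabilities of safe actions than by waiting for consensus. For a constant cost gap, we also determine the minimax regret on every connected graph, up to logarithms, in terms of its $k$-median costs. The largest network cost among graphs on $N$ nodes is then $\tilde\Theta(dN^{2/5})$.

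## I. Introduction

In a stochastic linear bandit, a learner repeatedly chooses a feature vector and receives a noisy reward whose mean is linear in that vector. We study the networked and constrained version introduced in [1]. Every agent has its own reward and cost parameters, but performance and safety are measured by the network averages. In each round a random agent chooses a policy, everybody plays an action drawn from it, and messages travel across one edge. The main result of [1, Theorem 2] is a regret bound of order
$$\frac{d}{\tau-c_0}\,\frac{\log^2(NT)}{\sqrt N}\sqrt{\frac{T}{\log(1/|\lambda_2|)}}.$$
No lower bound is given there.

For an example, take a retail chain that can run a nationwide promotion on any day, subject to a limit on its expected daily cost. Each store sees only its own costs. Even if the promotion is known to be profitable, the chain must learn *how often* it can afford it. A store can reveal something about its costs by changing the probability with which it proposes the promotion, but every such change loses reward or risks the budget. This tension determines the network cost.

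**Linear Bandits.** The method of mixtures and determinant-triggered updates of [2] underlie our confidence bounds. Our grouping of observations by dyadic accuracy goes back to [3]. For a fixed action set, loss-independent feedback delays cost only an additive term [4].

**Constrained Bandits.** The OPLB algorithm [5] has regret $\tilde O(d\sqrt T/\Delta)$ for one agent, and we reuse its argument of mixing with the safe action. A lower bound of order $\max\{d\sqrt T,\Delta^{-2}\}$ appears in [6].

**Multi-agent Stochastic Bandits.** The common-action model has been studied without constraints [7], with a cost constraint [1], and with a baseline constraint [8]. In all three bounds, a network factor multiplies $\sqrt T$. When agents share one parameter and act separately, additive network terms are known [9], [10]. The term in [10] is $\tilde O(d/\sqrt\gamma)$. With a server and stochastic contexts, $\tilde O(d)$ communicated numbers per agent suffice [11]. For adversarial losses, a term $\gamma^{-1/4}\sqrt T$ is unavoidable [12]. Communication through actions is familiar from multiplayer bandits [13]. Graph-by-graph bounds for networks with both local links and a limited global channel appear in [14].

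We give an algorithm, Polling OPLB, and matching lower bounds. For noise level $R\le1$, bounded local means and $T\ge d^3$, its regret is
$$\tilde O\Big(\frac{dR}\Delta\sqrt{\frac TN}+\frac d\Delta+d\min\big\{\gamma^{-1/2},(\gamma\Delta^2)^{-1/3}\big\}\Big).\tag{1}$$
It needs no more knowledge of the network than [1], and it allows adaptively chosen decision sets. Bound (1) removes the network from the leading term. When $\gamma<\Delta^4$, it also improves on the additive $d/\sqrt\gamma$ of consensus-based methods. Theorem 4 shows that all three terms are necessary, and Theorem 5 treats each graph individually. The upper bounds rest on a reduction of the whole problem to $\tilde O(d)$ scalar averages.

## II. Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_P=\sqrt{x^\top Px}$, and $\delta_x$ is the point mass at $x$. A set of agents used as a subscript denotes an average, as in $\theta_V=|V|^{-1}\sum_{i\in V}\theta^i_*$. The symbol $\tilde O$ hides factors polylogarithmic in the problem parameters. For a connected graph $G$ on $[N]$ with diameter $D$, define
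$$m_k=\min_{1\le|A|\le k}\frac1N\sum_{i}\operatorname{dist}(i,A),\qquad \Gamma(G)=\min\{k\in\mathbb N,\ k\ge1:\ m_k\le k^{3/2}\}.$$

We use two standard inequalities, valid for every $\iota>0$.

**(F1)** If $X_1,\dots,X_T\in[0,1]$ are adapted, then $\sum_t\mathbb E[X_t\mid\mathcal F_{t-1}]\le2\sum_tX_t+2\iota$ with probability at least $1-e^{-\iota}$. This follows from $e^{-x}\le1-x/2$ on $[0,1]$ and Markov's inequality.

**(F2)** (Freedman [15].) If martingale differences satisfy $|X_t|\le1$ and their conditional variances sum to at most $v$, then $|\sum_tX_t|\le\sqrt{2v\iota}+2\iota/3$ with probability at least $1-2e^{-\iota}$.

## III. Problem Formulation

**Initial setup.** The agents are the nodes of a connected undirected graph $G$, and $N,T\ge2$. Round $t$ proceeds as follows.

1. A compact set $\mathcal D_t\subset\mathbb R^d$, which may depend on the past, is shown to all agents.
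2. A coordinator draws $a(t)\in[N]$ uniformly and independently.
3. Agent $a(t)$ uses its own information to choose a distribution $\pi_t$ on $\mathcal D_t$. An action $x_t\sim\pi_t$ is drawn with fresh randomness and played by all. The policy $\pi_t$ is not announced.
4. The agents receive feedback and exchange one message with each neighbor.

**Local bandit problems.** Agent $i$ observes $r^i_t=x_t^\top\theta^i_*+\eta^i_{r,t}$ and $c^i_t=x_t^\top\mu^i_*+\eta^i_{c,t}$.

**The global bandit problem.** Put $r(x)=x^\top\theta_{[N]}$ and $c(x)=x^\top\mu_{[N]}$. A policy $\pi$ is feasible if $\mathbb E_\pi c\le\tau$. With $\pi_t^*$ the best feasible policy on $\mathcal D_t$, the regret is
$$\mathcal R=\sum_{t=1}^T\big(\mathbb E_{\pi_t^*}r-\mathbb E_{\pi_t}r\big).$$
An algorithm is *$\delta$-safe* if, on every instance, all of $\pi_1,\dots,\pi_T$ are feasible with probability at least $1-\delta$.

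**Network structure.** The matrix $W$ is symmetric, doubly stochastic, and supported on the edges and the diagonal. Its second largest eigenvalue in modulus is $\lambda_2$, and $\gamma=1-|\lambda_2|>0$. Unless stated otherwise, an agent knows only its row of $W$, $N$ and $|\lambda_2|$.

**Assumptions.**

1. Given the past and $x_t$, the variables $\eta^1_{r,t},\dots,\eta^N_{r,t}$ are independent, centered and $R$-sub-Gaussian, with $R>0$. The same holds for the cost noise.
2. $\|\theta_*^i\|,\|\mu_*^i\|\le S$ for all $i$.
3. $\|x\|\le L$ on every $\mathcal D_t$.
4. $r(x),c(x)\in[0,1]$ on every $\mathcal D_t$.
5. A known action $x_0$ lies in every $\mathcal D_t$ and has known cost $c_0$, with $\Delta=\tau-c_0\in(0,1]$.

These are the assumptions of [1], where independence across agents is used implicitly in the proof of Theorem 1. Let $H\ge1$ be a known bound on the local means $|x^\top\theta^i_*|$ and $|x^\top\mu_*^i|$. One can always take $H=\max\{1,SL\}$. Rounds with $\mathcal D_t=\{x_0\}$ have no regret and are skipped by the algorithm, so we assume that some $x_t'\in\mathcal D_t\setminus\{x_0\}$ is available.

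## IV. Algorithm description

In Polling OPLB, each agent runs its own least-squares filter. Occasionally the network issues a *query*, which asks for the averages of two scalars. Three versions differ in how they answer queries.

- **Version A** pauses and runs consensus.
- **Version B** runs consensus in the background and meanwhile polls the selected agents through their actions.
- **Version C** uses only polls and communication inside clusters. This version alone assumes that $G$ is known and that $a(t)$ is announced.

Set
$$\iota=\Big\lceil\log_2\frac{40dNT(1+(H+SL)/R)^2}{\delta}\Big\rceil,\quad\lambda=\frac{R^2}{NS^2},\quad B=H+R\sqrt{2\iota},\quad q=2\Big\lceil\frac\iota{\sqrt\gamma}\Big\rceil.$$
Let $J=d\iota$ in version A, and $J=d\iota^2$ in versions B and C.

**Strata.** The agents are partitioned into $M$ *strata*. A stratum $V$ has mass $\nu_V=|V|/N$ and a latency $\rho_V$. We put $\bar\rho=\sum_V\nu_V\rho_V$ and, for any set of agents, $\sigma_V=R/\sqrt{|V|}$. Versions A and B use the single stratum $[N]$, with latency $q$ and with $k=0$.

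Version C has a parameter $k\ge1$. It fixes a set $A$ attaining $m_k$ and a shortest-path forest rooted at $A$. Split the depths into the bands $\{0\},[1,2),[2,4),\dots$. A *cell* consists of the agents of one tree in one band. A stratum is the union of the cells of one band whose sizes lie in a common interval $[2^j,2^{j+1})$. Its latency is $\rho_V=2\max_{i\in V}\operatorname{dist}(i,A)$. Then $M\le\iota^2$ and $\bar\rho\le4m_k$, and each cell holds at least a fraction $1/(2k)$ of its stratum.

**Exploration-exploitation phase.** All agents keep the same matrix $U$, initially $\lambda I$. Agent $i$ keeps estimates $\hat\theta^i,\hat\mu^i$, initially zero. An action $x$ has leverage $h(x)=x^\top(U+xx^\top)^{-1}x<1$, a *scale* $g(x)\ge h(x)$, and a *class* $\ell(x)$.

- In version A, $g(x)=h(x)$ and there is one class.
- In versions B and C, we call $x$ *raw* and set $g(x)=1$ if $h(x)>1/(5J)$. Otherwise $g(x)$ is the least power of two that is at least $\max\{h(x),1/T\}$, so $g(x)\le1/2$. The class is the value of $g(x)$. There are at most $\iota$ classes.

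Write $h_t,g_t$ for these quantities at the played action, and index each query by the round in which it is issued. For each class, let
$$P_\ell=\lambda I+\sum_{j\in\ell}x_jx_j^\top/g_j,$$
where the sum is over the past queries of that class. An action $x$ *triggers* if $\|x\|^2_{P_{\ell(x)}^{-1}}>g(x)$.

After playing $x_t$, the agents update
$$U\leftarrow U+x_tx_t^\top,\qquad\text{then}\qquad\hat\theta^i\leftarrow\hat\theta^i+U^{-1}x_t(r^i_t-x_t^\top\hat\theta^i),\tag2$$
and likewise $\hat\mu^i$. If $x_t$ triggers, a query is issued. Agent $i$ records $y^i_t=x_t^\top\hat\theta^i$, or $y_t^i=r_t^i$ if $x_t$ is raw. It records the analogous cost value $z_t^i$. Versions B and C clip both to $[-B,B]$. The estimates stay unchanged, and
$$U\leftarrow U-x_tx_t^\top/(2h_t).\tag3$$
Step (3) is the directional forgetting update of adaptive estimation [16]. We use it to prevent later queries from reporting the same information again.

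For each stratum $V$ and query $j$, all agents hold common estimates $\tilde y_{V,j},\tilde z_{V,j}$ of the averages $y_{V,j},z_{V,j}$, with an error bound $\epsilon_{V,j}$. Initially the estimates are $0$ and $\epsilon_{V,j}=B$. Define
$$\tilde\theta_{V,\ell}=P_\ell^{-1}\sum_{j\in\ell}\frac{x_j\tilde y_{V,j}}{g_j},\qquad\beta_{V,\ell}=5\sigma_V\sqrt J+\Big(\sum_{j\in\ell}\frac{\epsilon_{V,j}^2}{g_j}\Big)^{1/2},$$
$$\bar r(x)=\min\Big\{1,\sum_V\nu_V\min\big\{H,\ \min_\ell\big(x^\top\tilde\theta_{V,\ell}+\beta_{V,\ell}\|x\|_{P_\ell^{-1}}\big)\big\}\Big\},$$
$$w(x)=\min\Big\{1,\ 2\sum_V\nu_V\min\big\{H,\ \min_\ell\beta_{V,\ell}\|x\|_{P_\ell^{-1}}\big\}\Big\}.$$
Define $\bar c$ like $\bar r$, except that $\bar c(x_0)=c_0$. Let $w^\circ(x)=w(x)\mathbf 1\{x\ne x_0\}$. The *base policy* $\bar\pi_t$ is a feasible point, optimal to within $1/T$, of
$$\max_\pi\ \mathbb E_\pi[\bar r+w^\circ/\Delta]\quad\text{subject to}\quad\mathbb E_\pi\bar c\le\tau.\tag4$$
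All agents select it by the same rule. For finite $\mathcal D_t$, (4) is a linear program. Put
$$\kappa_t=\tfrac12\big(\bar\pi_t(x\ne x_0)+\Delta\big)\le1.$$

**Communication phase.** The first tool is accelerated consensus [9], [17].

**Lemma 1.** *Suppose agent $i$ holds a number $u^i$. In $q$ rounds, with one number per message, all agents can compute the same number, within $2^{-\iota}N^{-1/2}\max_i|u^i|$ of $u_{[N]}$.*

*Proof.* Let $\mathsf T$ be the Chebyshev polynomial of degree $q/2$, and let $p(z)=\mathsf T(z/|\lambda_2|)/\mathsf T(1/|\lambda_2|)$. If $\lambda_2=0$, take $p(z)=z$. The three-term recursion computes $p(W)u$ in $q/2$ rounds. Since $\operatorname{arccosh}(1/|\lambda_2|)\ge\sqrt{2\gamma}$,
$$\|p(W)-\mathbf 1\mathbf 1^\top/N\|_2\le2e^{-\sqrt2\iota}\le2\cdot4^{-\iota}\le2^{-\iota}/N.$$
So each entry of $p(W)u$ has the stated accuracy. Also, every entry of $p(W)$ is positive, so $D\le q/2$. Another $q/2$ rounds of taking maxima over neighborhoods give all agents the same entry. ∎

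The second tool is a *poll*. It belongs to a stratum $V$ and has a quota $Q\ge1$ and private values $v^i\in[0,1]$ for $i\in V$. A stratum with open polls has one *active* poll. If the stratum of $a(t)$ has an active poll, round $t$ *serves* it. With $v=v^{a(t)}$, the selected agent then plays
$$\pi_t=\frac{1+v}4\Big(\bar\pi_t+\Delta\delta_{x_t'}+(1-\Delta)\delta_{x_0}\Big)+\frac{1-v}2\,\delta_{x_0}.\tag5$$
Thus $\pi_t(x\ne x_0)=\kappa_t(1+v)/2$. If no poll is served, $\pi_t=\bar\pi_t$.

A poll closes once the sum of $\kappa_t$ over its rounds reaches $Q$, so this sum never exceeds $2Q$. For $C\subseteq V$ and $f=|C|/|V|$, all agents can then compute
$$\hat v_C=\frac{2\sum_t\mathbf 1\{a(t)\in C,\ x_t\ne x_0\}}{f\sum_t\kappa_t}-1,$$
where both sums are over the rounds of the poll. For $C=[N]$, this does not require knowing $a(t)$.

**Lemma 2.** *Order the polls by the round in which they are first served, and fix a position in this order. Let $C$ be determined by the poll in that position, with $fQ\ge\iota$. The probability that this poll closes with $|\hat v_C-v_C|>6\sqrt{\iota/(fQ)}$ is at most $2e^{-\iota}$.*

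*Proof.* Condition on the past, on $\mathcal D_t$, and on the stratum of $a(t)$. This determines $\kappa_t$ and the poll served, and leaves $a(t)$ uniform in its stratum. Over the rounds of the poll, the variables
$$\mathbf 1\{a(t)\in C,\ x_t\ne x_0\}-f\kappa_t(1+v_C)/2$$
are therefore martingale differences with total conditional variance at most $2fQ$. By (F2), their sum is at most $3\sqrt{fQ\iota}$ in absolute value. Multiply by $2/(f\sum_t\kappa_t)\le2/(fQ)$. ∎

A query is *settled* in $V$ when it receives its final estimates, with $\epsilon_{V,j}=R\sqrt{g_j/N}$. Let $b^*$ be the least nonnegative integer with $8^{b^*}\ge\bar\rho/\Delta$. Query $j$ is processed as follows.

- *Consensus (A and B).* Lemma 1 is applied to $y_j$ and $z_j$ in rounds $j+1,\dots,j+q$, which settles the query. Version A pauses in these rounds: it plays $x_0$ and ignores the feedback. Version B continues, and overlapping runs proceed in parallel.
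- *Level polls (B and C).* Each stratum immediately opens a poll of each level $b=1,\dots,b^*$, with values $v^i=(y^i_j+B)/(2B)$ and quota $Q_b=144\cdot4^b\iota$. It does the same for $z_j$. When both polls of level $b$ have closed, an unsettled query takes the estimates $B(2\hat v_V-1)$ and $\epsilon_{V,j}=B2^{-b}$.
- *Digit polls (C).* Each cell $C$ computes its two averages $v_C$ within $\rho_V$ rounds, by sending sums to its root and back. At the end of round $j+\rho_V$, the stratum opens one poll for each of the first $2\iota$ binary digits of each average, with quota $Q_0=300k\iota$. An agent's value is its cell's digit, which is decoded by rounding $\hat v_C$. When all these polls have closed, the size-weighted means of the decoded averages, rescaled to $[-B,B]$, settle the query.

Digit polls count as level $0$. The active poll of a stratum is an open poll of lowest level, with ties broken by a fixed rule.

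> **Algorithm 1: Polling OPLB.** In each round outside a pause:
> 1. All agents compute $\bar\pi_t$ from (4).
> 2. Agent $a(t)$ uses (5) if its stratum has an active poll, and $\bar\pi_t$ otherwise.
> 3. All agents play $x_t$ and apply (2).
> 4. If $x_t$ triggered, they issue a query and apply (3).
> 5. They advance the polls and messages, and update $\tilde y,\tilde z,\epsilon$.

## V. Regret Analysis

We first show that $J$ queries give confidence bounds as narrow, up to logarithms, as those of a learner who sees all the data. The only additional error comes from unsettled queries. Let $\bar\sigma=\sum_V\nu_V\sigma_V\le R\sqrt{M/N}$. At the start of round $t$, define
$$e_{V,t}=\min\Big\{H,\Big(\sum_{j\text{ unsettled in }V}\epsilon_{V,j}^2\Big)^{1/2}\Big\},\qquad
\psi_t(x)=\begin{cases}1&\text{if $x$ triggers,}\\ \min\{1,12\bar\sigma\sqrt{Jg(x)}\}&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Under Assumptions 1–5, there are at most $J$ queries, and $\sum_th_t\le2J$. With probability at least $1-\delta/2$, in every round outside a pause and for every $x\in\mathcal D_t$,*
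$$0\le\bar r(x)-r(x)\le w(x),\qquad0\le\bar c(x)-c(x)\le w^\circ(x),\tag6$$
$$w(x)\le\psi_t(x)+2\sum_V\nu_Ve_{V,t}.\tag7$$

*Proof.* We treat rewards. The argument for costs is identical.

*Step 1: counting queries.* Just before (3) we have $h_t=x_t^\top U^{-1}x_t$, and $h_t>0$ because the zero vector never triggers. So (3) keeps $U$ positive definite and halves its determinant. At all times,
$$U+\frac12\sum_{j}\frac{x_jx_j^\top}{h_j}=\lambda I+\sum_tx_tx_t^\top\preceq(\lambda+TL^2)I.$$
Since $g_j\ge h_j$, this gives $P_\ell\preceq(3\lambda+2TL^2)I\preceq2^\iota\lambda I$. By the trigger rule, each query more than doubles $\det P_\ell$ for its class. Hence each class has at most $d\iota$ queries, and there are at most $J$ in total.

If $n$ queries have been issued, let $\Lambda=\log(2^n\det U/\lambda^d)$. Step (3) leaves $\Lambda$ unchanged, and (2) increases it by $-\log(1-h_t)\ge h_t$. Therefore $\sum_th_t\le\Lambda\le J+d\iota\le2J$.

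*Step 2: a joint bound on all reported errors.* Fix a set $V$ of agents. By linearity, $\hat\theta_V$ follows (2) with parameter $\theta_V$ and $\sigma_V$-sub-Gaussian noise $\eta_t$. Let $\hat\theta_{V,j}$ be its value at query $j$, and put
$$\Phi=\|\hat\theta_V-\theta_V\|_U^2+\sum_j\frac{\big(x_j^\top(\hat\theta_{V,j}-\theta_V)\big)^2}{2h_j}.$$
A query leaves $\Phi$ unchanged, because (3) removes from the first term exactly what is added to the second.

Under (2), the vector $s=U(\hat\theta_V-\theta_V)$ becomes $s+x_t\eta_t$. We have
$$(\det U)^{-1/2}\exp\Big(\frac{\|s\|^2_{U^{-1}}}{2\sigma_V^2}\Big)=(2\pi)^{-d/2}\int\exp\Big(\frac{u^\top s}{\sigma_V}-\frac{u^\top Uu}2\Big)du.$$
Update (2) multiplies the integrand by $\exp\big(u^\top x_t\eta_t/\sigma_V-(u^\top x_t)^2/2\big)$, whose conditional mean is at most one. Hence $\exp\big(\Phi/(2\sigma_V^2)-\Lambda/2\big)$ is a supermartingale. Initially $\Phi\le\lambda S^2\le\sigma_V^2$. By Ville's maximal inequality, with probability at least $1-e^{-\iota}$, at all times
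$$\Phi\le\sigma_V^2(1+\Lambda+2\iota)\le5J\sigma_V^2.\tag8$$

We now require (8) and $\max_t|\eta_t|\le\sigma_V\sqrt{2\iota}$ for every stratum and every single agent, for both rewards and costs. We also require the accuracy of Lemma 2 for every poll estimate used. At most $T$ polls are served, and each gives at most $N$ estimates. The total failure probability is at most $(4N+8NT+2NT)e^{-\iota}\le\delta/2$.

*Step 3: the bounds $\epsilon_{V,j}$ are valid whenever used.* In versions B and C, a raw value is at most $B$ in absolute value. For any other query, (8) for a single agent gives $|y_j^i|\le H+R\sqrt{5Jh_j}\le B$. So clipping has no effect, and the initial error bound is valid. Lemma 2 gives error at most $B2^{-b}$ at level $b$. For a digit poll, $fQ_0\ge150\iota$, so the error is below $1/2$ and every digit is decoded correctly.

The choice of $\iota$ gives $B\le2^\iota R/\sqrt T\le2^\iota R\sqrt{g_j}$ in versions B and C. In version A,
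$$|y_j^i|\le\sqrt{h_j}\,\|\hat\theta^i\|_U\le\sqrt{g_j}\big(S\sqrt{\lambda+TL^2}+R\sqrt{5J}\big)\le2^\iota R\sqrt{g_j}.$$
Thus both the consensus error of Lemma 1 and the truncation error $2B4^{-\iota}$ are at most $R\sqrt{g_j/N}$.

*Step 4: confidence bounds.* For each stratum and class,
$$\sum_{j\in\ell}(y_{V,j}-x_j^\top\theta_V)^2/g_j\le10J\sigma_V^2.$$
For the raw class, this holds because there are at most $d\iota$ terms, each at most $2\iota\sigma_V^2$. For the other classes, it follows from (8). The usual ridge regression decomposition and the triangle inequality now give
$$\|\tilde\theta_{V,\ell}-\theta_V\|_{P_\ell}\le\sqrt\lambda S+\Big(\sum_{j\in\ell}\frac{(\tilde y_{V,j}-x_j^\top\theta_V)^2}{g_j}\Big)^{1/2}\le\beta_{V,\ell}.$$
Together with $|x^\top\theta_V|\le H$ and $r(x)=\sum_V\nu_Vx^\top\theta_V\in[0,1]$, this proves (6).

If $x$ triggers, (7) is trivial. Otherwise take $\ell=\ell(x)$, so that $\|x\|_{P_\ell^{-1}}\le\sqrt{g(x)}$. Settled queries contribute at most $R\sqrt{J/N}\le\sigma_V\sqrt J$ to $\beta_{V,\ell}$. Unsettled queries occur only in versions B and C, where those in class $\ell$ have $g_j=g(x)$. Hence
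$$\min\{H,\beta_{V,\ell}\|x\|_{P_\ell^{-1}}\}\le6\sigma_V\sqrt{Jg(x)}+e_{V,t},$$
and (7) follows. ∎

We can now bound the regret of all three versions.

**Theorem 2.** *Under Assumptions 1–5, with probability at least $1-\delta$, every policy played by Algorithm 1 is feasible and the following bounds hold. Version A satisfies*
$$\mathcal R\le\frac{68\,d\iota R}\Delta\sqrt{\frac TN}+\frac{9d\iota}\Delta+d\iota q.\tag9$$
*It communicates in at most $d\iota q$ rounds, with two numbers per message. Versions B and C satisfy*
$$\mathcal R=\tilde O\Big(\frac{dR}\Delta\sqrt{\frac{T+d^3}N}+d(H+R)\Big[\frac{1+k+\sqrt{\bar\rho}}\Delta+\Big(\frac{\bar\rho}\Delta\Big)^{2/3}\Big]\Big),\tag{10}$$
*where $k=0$ and $\bar\rho=q$ in version B, and $\bar\rho\le4m_k$ in version C.*

*Proof.* Work on the event of Theorem 1. The base policy is feasible by (6). The policy $\Delta\delta_{x_t'}+(1-\Delta)\delta_{x_0}$ costs at most $c_0+\Delta=\tau$. So (5) is a mixture of feasible policies.

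*Regret of the base policy.* Put $m=\mathbb E_{\pi_t^*}w^\circ$ and $\alpha=\Delta/(\Delta+m)$. The policy $\alpha\pi_t^*+(1-\alpha)\delta_{x_0}$ satisfies the constraint in (4), since $\alpha(\tau+m)+(1-\alpha)c_0=\tau$. Its objective value is at least
$$\alpha\,\mathbb E_{\pi_t^*}r+\alpha m/\Delta=\alpha\,\mathbb E_{\pi_t^*}r+1-\alpha\ge\mathbb E_{\pi_t^*}r.$$
The regret of $\bar\pi_t$ is therefore at most $\mathbb E_{\bar\pi_t}[w+w^\circ/\Delta]+1/T$. By (7) and the identity $1+\bar\pi_t(x\ne x_0)/\Delta=2\kappa_t/\Delta$, it is at most
$$\frac2\Delta\mathbb E_{\bar\pi_t}\psi_t+\frac{4\kappa_t}\Delta\sum_V\nu_Ve_{V,t}+\frac1T.\tag{11}$$
Also, (F1) and the bound on the number of queries give
$$\sum_t\mathbb E_{\pi_t}\psi_t\le2J+24\bar\sigma\sqrt J\sum_t\sqrt{g_t}+2\iota,\tag{12}$$
where the sums omit pauses.

*Version A.* Outside pauses, $\pi_t=\bar\pi_t$ and $e_{V,t}=0$. Moreover $\sum_t\sqrt{g_t}\le\sqrt{2JT}$. The pauses take at most $Jq$ rounds. Summing (11) with (12) proves (9).

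*Versions B and C.* We have $\pi_t\ge\bar\pi_t/4$ as measures. Both policies put mass at least $1-2\kappa_t$ on $x_0$, so their mean rewards differ by at most $2\kappa_t$. Hence
$$\mathcal R\le1+\frac8\Delta\sum_t\mathbb E_{\pi_t}\psi_t+2\sum_{t\text{ serves a poll}}\kappa_t+\frac4\Delta\sum_V\sum_t\nu_V\kappa_te_{V,t}.\tag{13}$$

For the first sum, $\sum_th_t\le2J$ shows that at most $10J^2$ rounds are raw. In the other rounds, $g_t\le2h_t+2/T$. So $\sum_t\sqrt{g_t}\le10J^2+\sqrt{6JT}$. By (12), this part of (13) is
$$\tilde O\Big(\frac d\Delta+\frac{dR}\Delta\sqrt{\frac{T+d^3}N}\Big).$$

For the second sum, the polls of level $b$ in one stratum accumulate $\sum\kappa_t\le I_b$, where $I_0=8\iota JQ_0$ and $I_b=4JQ_b$ for $b\ge1$. Since $4^{b^*}\le1+4(\bar\rho/\Delta)^{2/3}$, this part of (13) is at most
$$2M\sum_{b=0}^{b^*}I_b=\tilde O\big(d\,[1+k+(\bar\rho/\Delta)^{2/3}]\big).$$

For the third sum, let $\mathcal T_{V,b}$ be the rounds in which the active poll of $V$ has level $b$. Membership in $\mathcal T_{V,b}$ and the value $\kappa_t$ are determined before $a(t)$ is drawn. Applying (F1) to $\kappa_t\mathbf 1\{t\in\mathcal T_{V,b},\,a(t)\in V\}$ gives
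$$\sum_{t\in\mathcal T_{V,b}}\nu_V\kappa_t\le2I_b+2\iota.\tag{14}$$
Only levels $b\le T$ can become active. So (12) and all instances of (14) fail with total probability at most $(1+N(T+1))e^{-\iota}\le\delta/2$.

Let $n_{V,t}$ count the queries $j$ with $j<t\le j+\rho_V$, so that $\sum_tn_{V,t}\le J\rho_V$. When $V$ has no open digit poll, only these queries can be unsettled in $V$. There are three cases.

- On $\mathcal T_{V,0}$, use $e_{V,t}\le H$. These rounds contribute at most $H(2I_0+2\iota)$ to $\sum_t\nu_V\kappa_te_{V,t}$.
- On $\mathcal T_{V,b}$ with $b\ge1$, no poll of lower level is open, so $e_{V,t}\le B2^{1-b}\sqrt{n_{V,t}}$. By Cauchy–Schwarz, (14) and $\kappa_t\le1$, the contribution is at most
$$B2^{1-b}\sqrt{2I_b+2\iota}\,\sqrt{\nu_VJ\rho_V}=O\big(BJ\sqrt{\iota\nu_V\rho_V}\big).$$
- When $V$ has no open poll, $e_{V,t}\le B2^{-b^*}n_{V,t}$. The contribution is at most $B2^{-b^*}J\nu_V\rho_V$.

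Now sum over $V$ and $b$, using $\sum_V\sqrt{\nu_V\rho_V}\le\sqrt{M\bar\rho}$ and $2^{-b^*}\bar\rho/\Delta\le(\bar\rho/\Delta)^{2/3}$. Substitution in (13) gives (10). ∎

*Remark.* Let $H,R=O(1)$ and $T\ge d^3$. If $\gamma\ge\Delta^4$, the minimum in (1) is $\gamma^{-1/2}$, and version A attains (1). If $\gamma<\Delta^4$, then $\gamma^{-1/4}/\Delta\le(\gamma\Delta^2)^{-1/3}$, and version B attains (1).

## VI. Lower Bounds

Throughout this section, the instance class has
$$d\ge3,\quad S=\sqrt d,\quad L=\sqrt2,\quad H=1,\quad c_0=\tfrac14,\quad\Delta\le\tfrac14,$$
and independent $\mathcal N(0,R^2)$ noise with $R\le1$. Let $\mathcal R^*(G)$ be the infimum, over $\delta$-safe algorithms, of the worst expected regret in this class. The lower bounds hold even if the agents know $G$, observe $a(t)$, and send messages of any length. They account for every way of communicating through actions.

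### A. Three Sources of Regret

**Theorem 3.** *Let $\delta\le1/3$ and let $G$ be connected.*

*(a) $\mathcal R^*(G)\ge\frac1{64}\min\big\{T,\frac{(d-2)R}\Delta\sqrt{T/N}\big\}-\delta T$.*

*(b) If $T\ge d/\Delta$, then $\mathcal R^*(G)\ge\frac{d-1}{36\Delta}$.*

*(c) Suppose $G$ contains $n\ge4$ groups of at least $\alpha N$ agents each, at pairwise distance greater than $2s$ for an integer $s\ge1$. If $T\ge ds$, then*
$$\mathcal R^*(G)\ge\frac{(d-1)F}{270}-2\delta T,\qquad F=\min\Big\{\frac n{32},\frac s{60},\frac{s\alpha\sqrt n}{4\Delta}\Big\}.$$

Part (a) is the standard hypercube argument, applied to the cost. Part (c) uses the factorization of public transcripts, as in lower bounds for distributed estimation [18].

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. In all instances, $x_0=\mathbf e_1$ has reward $0$ and cost $1/4$ at every agent, and all other actions have reward $1$. The mean reward in round $t$ is thus $p_t=\pi_t(x\ne x_0)$.

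*(a)* Let $m=d-2$ and $\varepsilon=\min\{\Delta/(2m),R/(2\sqrt{NT})\}$. The actions other than $x_0$ are $(0,1,z/\sqrt m)$ for $z\in\{\pm1\}^m$. Draw $\omega\in\{\pm1\}^m$ uniformly, and give every agent the cost parameter $(c_0,\ c_0+2\Delta+m\varepsilon,\ -\varepsilon\sqrt m\,\omega)$. Action $z$ then costs $c_0+2\Delta+2\varepsilon\operatorname{Ham}(z,\omega)$, where Ham is Hamming distance. The optimal value is $1/2$.

Let $\hat\omega$ be the coordinatewise majority of $z$ under $\pi_t$. If $\pi_t$ is feasible, then $2\Delta p_t+\varepsilon p_t\operatorname{Ham}(\hat\omega,\omega)\le\Delta$. Considering $p_t\ge1/4$ and $p_t<1/4$ separately gives
$$\tfrac12-p_t\ge\frac\varepsilon{8\Delta}\operatorname{Ham}(\hat\omega,\omega).$$
For an infeasible policy, this inequality fails by at most $1$.

The laws of all observations under two sign vectors that differ in one coordinate have KL divergence at most $2NT\varepsilon^2/R^2\le1/2$. By Pinsker's inequality, each coordinate of $\hat\omega$ is wrong with probability at least $1/4$. Each round therefore has expected regret at least $m\varepsilon/(32\Delta)-\delta$.

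For the other two parts, use $d-1$ consecutive blocks of $s$ rounds. Block $b\in\{2,\dots,d\}$ has decision set $\{x_0,\mathbf e_b\}$. Later rounds offer only $x_0$.

*(b)* Take $s=\lfloor1/(4\Delta)\rfloor\ge1/(8\Delta)$, and let every action cost $c_0$ at every agent. Let $E$ be the event that $p_t>4\Delta/3$ in some round of block $b$ not preceded by a play of $\mathbf e_b$. This event has the same probability in the instance where $\mathbf e_b$ costs $1$, and there it violates the constraint. So $\mathbb P(E)\le\delta$.

The probability that $E$ fails and $\mathbf e_b$ is played is at most $4s\Delta/3\le1/3$. Hence, with probability at least $1/3$, we have $p_t\le1/3$ throughout the block. The optimal value is $1$, so each block has expected regret at least $2s/9$.

*(c)* Fix a block, call the groups $C_1,\dots,C_n$, and let $\varepsilon=F/(s\sqrt n)$. Draw fresh independent uniform signs $\omega_1,\dots,\omega_n$, and put $Z=\sum_j\omega_j$. The local cost of $\mathbf e_b$ is $c_0+2\Delta+\Delta\varepsilon\omega_jN/|C_j|$ on $C_j$, and $c_0+2\Delta$ outside the groups. These costs lie in $[0,1]$ because $\Delta\varepsilon/\alpha\le1/4$. The global cost is $c_0+\Delta(2+\varepsilon Z)$. So $\pi_t$ is feasible exactly when
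$$p_t\le p^*:=1/\max\{1,2+\varepsilon Z\},$$
and its regret is $p^*-p_t$. Let $\mathcal L=\sum_t\mathbb E|p^*-p_t|$, summed over the block. Over all blocks, removing the absolute values loses at most $2\delta T$. It therefore suffices to prove $\mathcal L\ge F/270$, and we may assume $\mathcal L<F/2$.

*Locality.* Let $\xi$ comprise the history before the block, all selections, all noise variables, and the agents' random seeds. It is independent of $\omega$. Let $Y_t=\mathbf 1\{x_t\ne x_0\}$. Fix $\xi$ and the played actions. By induction, after $u$ exchanges in the block, an agent's information depends only on the signs of groups within distance $u$. For $u\le s$ there is at most one such group. Hence $p_t$ is a function of $(\xi,Y_{<t},\omega_{j(t)})$, where $j(t)$ is determined by $a(t)$. Each factor in the likelihood of $Y_{<t}$ involves only one sign. The signs are therefore independent given $(\xi,Y_{<t})$.

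*Small regret limits information.* We have $\operatorname{kl}(p,1/2)\le4(p-1/2)^2\le2|p-1/2|$ and $|p^*-1/2|\le\varepsilon|Z|/2$. By the chain rule for mutual information,
$$I(\omega;Y\mid\xi)\le\sum_t\mathbb E\operatorname{kl}(p_t,1/2)\le2\mathcal L+s\varepsilon\sqrt n\le2F\le n/16.$$
Fix $t$ and let $\bar\omega_j=\mathbb E[\omega_j\mid\xi,Y_{<t}]$. Conditional independence and Pinsker's inequality give $\mathbb E\sum_j\bar\omega_j^2\le n/8$. So with probability at least $3/4$ we have $\sum_j\bar\omega_j^2\le n/2$. On that event, the variance $v$ of $Z$ given $\mathcal G=(\xi,Y_{<t},\omega_{j(t)})$ is at least $n/2-1\ge n/4\ge1$.

*Limited information forces regret.* On the same event, $X=Z-\mathbb E[Z\mid\mathcal G]$ is conditionally a sum of independent centered variables bounded by $2$. Thus $\mathbb E[X^4\mid\mathcal G]\le3v^2+4v\le7v^2$, and Hölder's inequality gives $\mathbb E[|X|\mid\mathcal G]\ge\sqrt{v/7}$. Every $\mathcal G$-measurable $z$ therefore satisfies
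$$\mathbb E|Z-z|\ge\tfrac12\mathbb E|X|\ge3\sqrt n/44.$$
Clip $p_t$ to $[1/3,1]$ and write the result as $1/(2+\varepsilon z)$, with $|z|\le1/\varepsilon$. If $|Z|\le1/\varepsilon$, then $|p^*-p_t|\ge\varepsilon|Z-z|/9$. Otherwise $|Z-z|\le2\varepsilon Z^2$. Since $\varepsilon\sqrt n\le1/60$,
$$\mathbb E|p^*-p_t|\ge\frac\varepsilon9\Big(\frac{3\sqrt n}{44}-2\varepsilon n\Big)\ge\frac{\varepsilon\sqrt n}{270}.$$
Summing over the $s$ rounds gives $\mathcal L\ge F/270$. ∎

From now on, let $\delta=1/T$ and $T\ge\max\{d^3,d^2/\Delta^2\}$. Part (b) gives $\mathcal R^*(G)\ge2/9$, so the subtracted terms in (a) and (c) affect only constants. In particular, on every graph,
$$\mathcal R^*(G)=\Omega\Big(\frac{dR}\Delta\sqrt{\frac TN}+\frac d\Delta\Big).\tag{15}$$

### B. Effect of the Spectral Gap

**Theorem 4.** *Let $\gamma_0\in(0,1]$, $N\ge1/\gamma_0$, and in addition $T\ge d/\sqrt{\gamma_0}$. Over the networks with $N$ agents and spectral gap at least $\gamma_0$,*
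$$\max_G\mathcal R^*(G)=\tilde\Theta\Big(\frac{dR}\Delta\sqrt{\frac TN}+\frac d\Delta+d\min\big\{\gamma_0^{-1/2},(\gamma_0\Delta^2)^{-1/3}\big\}\Big).$$
*The lower bound has no logarithmic loss.*

*Proof.* The upper bound is (1), since the failure event adds at most $\delta T=1$ to the expected regret. If $\gamma_0>1/100$, the lower bound follows from (15).

Otherwise let $u=\lfloor1/(2\sqrt{\gamma_0})\rfloor-1\ge4$. Split the agents into $K=\lfloor N/u\rfloor\ge u$ paths of $u$ or $u+1$ vertices, and join the first vertices of the paths into a clique. Put weight $1/4$ on path edges, weight $1/(4K)$ on clique edges, and the remaining weight on the diagonal. Diagonal entries are at least $1/2$, so $W\succeq0$. For $f\in\mathbb R^N$ with mean $\bar f$ on the clique,
$$4f^\top(I-W)f=\sum_{\text{path edges }ij}(f_i-f_j)^2+\sum_{i\in\text{clique}}(f_i-\bar f)^2.$$
Cauchy–Schwarz along each path gives $\sum_i(f_i-\bar f)^2\le4(u+1)^2f^\top(I-W)f$. For $f\perp\mathbf 1$, the left side is at least $\|f\|^2$. Hence $\gamma\ge1/(4(u+1)^2)\ge\gamma_0$.

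Let $s=\lfloor u/2\rfloor$, and call the vertices of a path beyond its first $s$ its tail. Different tails are more than $2s$ apart. Form $n=\min\{u,\lceil(u/\Delta)^{2/3}\rceil\}\ge4$ groups of $\lfloor K/n\rfloor$ tails each. Every group has at least $N/(5n)$ agents. Theorem 3(c) applies with $F=\Omega(\min\{u,(u/\Delta)^{2/3}\})$, and (15) supplies the other terms. ∎

### C. Effect of Network Structure and Size

**Theorem 5.** *For every connected graph $G$, if in addition $T\ge dD$, then*
$$\Omega\Big(\frac{dR}\Delta\sqrt{\frac TN}+\frac d\Delta+\frac{d\,\Gamma(G)}{\log^{3/2}N}\Big)\le\mathcal R^*(G)\le\tilde O\Big(\frac{dR}\Delta\sqrt{\frac TN}+\frac{d\,\Gamma(G)}\Delta\Big).$$
*For constant $\Delta$, the minimax regret is therefore $\tilde\Theta\big(dR\sqrt{T/N}+d\,\Gamma(G)\big)$.*

*Proof.* For the upper bound, use version C with $k=\Gamma(G)$, so that $\bar\rho\le4k^{3/2}$ in (10).

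For the lower bound, let $l=\lfloor\log_2N\rfloor+1$ and $K=\Gamma(G)-1$. If $K<4l^{3/2}$, then (15) suffices. Otherwise let $n=\lfloor K/l\rfloor\ge4$.

*Choosing a radius.* For $\rho\in\{1,2,4,\dots,2^{l-1}\}$, let $u_\rho$ be the least possible fraction of agents at distance at least $\rho$ from a set of at most $n$ centers. Taking the union of the $l$ minimizing sets shows that
$$K^{3/2}<m_K\le\sum_\rho\rho u_\rho.$$
Fix $\rho$ with $\rho u_\rho>K^{3/2}/l$, and write $u=u_\rho$. Then $3l\le\rho\le D$. Put $s=\lfloor\rho/(3l)\rfloor\ge\rho/(6l)$.

*Finding separated sets.* We use ball growing [19]. Choose a remaining agent, and let $X_j$ be the remaining agents within $G$-distance $2sj$ of it. Take the least $j\ge0$ with $|X_{j+1}|\le2|X_j|$. Since $2^j\le N$, we have $j+1\le l$. Call $X_j$ a core, remove $X_{j+1}$, and repeat until no agent remains. Different cores are more than $2s$ apart. Each removed set lies within distance $2sl<\rho$ of its center.

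By the definition of $u$, the removed sets of the $n$ largest cores miss at least $uN$ agents. So the other cores contain at least $uN/2$ agents. If the $n$ largest cores each have at least $uN/(4n)$ agents, use them as the groups. Otherwise all the other cores are smaller than this, and we merge them greedily into $n$ groups with sizes in $[uN/(4n),uN/(2n))$.

In both cases, Theorem 3(c) applies with $\alpha=u/(4n)$. We have
$$n\ge\frac K{2l},\qquad s\ge s\alpha\sqrt n\ge\frac{\rho u}{24\,l\sqrt n}\ge\frac K{24\,l^{3/2}}.$$
Since $4\Delta\le1$, it follows that $F=\Omega(K/l^{3/2})$. ∎

*Remark.* Every connected graph has $m_k\le\min\{D,2N/k\}$. For the second bound, take a maximal set of agents at pairwise distance greater than $2\lfloor N/k\rfloor$. Their balls of radius $\lfloor N/k\rfloor$ are disjoint and contain at least $N/k$ agents each, so the set has at most $k$ members. Consequently,
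$$\Gamma(G)\le\big\lceil\min\{D^{2/3},(2N)^{2/5}\}\big\rceil.$$
On a path, $m_k=\Omega(N/k)$ for $k\le N/4$, so $\Gamma=\Theta(N^{2/5})$. For constant $\Delta$, the worst network cost on $N$ nodes is thus $\tilde\Theta(dN^{2/5})$, although a message may need $N-1$ rounds to cross the network.

## VII. Conclusion and future work

We determined the minimax regret of cooperative constrained linear bandits, up to logarithmic factors, in the dimension, horizon, network size, cost gap and spectral gap. The upper bounds reduce learning to $\tilde O(d)$ scalar averages and approximate them early through safe randomization. The lower bounds show that information sent through actions must be paid for in regret.

Some questions remain. On an individual graph, the horizon-free terms of Theorem 5 can differ by a factor of $1/\Delta$, and the upper bound there requires knowledge of $G$ and $a(t)$. Versions B and C may send more than two numbers per message. Finally, the factor $d$ in our horizon-free lower bounds uses changing decision sets and parameters of norm up to $\sqrt d$, so it may be smaller in narrower classes.

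## References

[1] A. Afsharrad, P. Oftadeh, A. Moradipari, S. Lall, "Cooperative multi-agent constrained stochastic linear bandits," arXiv:2410.17382, 2024.

[2] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, "Improved algorithms for linear stochastic bandits," NeurIPS, 2011.

[3] P. Auer, "Using confidence bounds for exploitation-exploration trade-offs," JMLR, 2002.

[4] O. Schlisselberg, M. Zhang, Y. Mansour, "Near-optimal stochastic linear bandits with delay," arXiv:2606.16656, 2026.

[5] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang, "Stochastic bandits with linear constraints," AISTATS, 2021.

[6] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, "Contextual bandits with stage-wise constraints," arXiv:2401.08016, 2024.

[7] A. Moradipari, M. Ghavamzadeh, M. Alizadeh, "Collaborative multi-agent stochastic linear bandits," arXiv:2205.06331, 2022.

[8] A. Afsharrad, A. Moradipari, S. Lall, "Multi-agent stage-wise conservative linear bandits," arXiv:2510.00602, 2025.

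[9] D. Martínez-Rubio, V. Kanade, P. Rebeschini, "Decentralized cooperative stochastic bandits," NeurIPS, 2019.

[10] S. Amani, C. Thrampoulidis, "Decentralized multi-agent linear bandits with safety constraints," arXiv:2012.00314, 2020.

[11] S. Amani, T. Lattimore, A. György, L. F. Yang, "Distributed contextual linear bandits with minimax optimal communication cost," ICML, 2023.

[12] H. Qiu, M. Zhang, N. Cesa-Bianchi, "Near-optimal regret for distributed adversarial bandits: A black-box approach," arXiv:2602.06404, 2026.

[13] E. Boursier, V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," NeurIPS, 2019.

[14] Y.-J. Chang, O. Hecht, D. Leitersdorf, P. Schneider, "Universally optimal information dissemination and shortest paths in the HYBRID distributed model," arXiv:2311.09548, 2023.

[15] D. A. Freedman, "On tail probabilities for martingales," Annals of Probability, 1975.

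[16] R. Kulhavý, "Restricted exponential forgetting in real-time identification," Automatica, 1987.

[17] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," ICML, 2017.

[18] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," STOC, 2016.

[19] B. Awerbuch, "Complexity of network synchronization," Journal of the ACM, 1985.
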